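# A Short Proof of Inapproximability for Vertex Orderings in Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph that grows one node at a time retains some trace of the order in which its nodes arrived. A theorem of Magner, Grama, Sreedharan, and Szpankowski states that, for Erdős-Rényi graphs and for preferential attachment graphs with a fixed number $m\ge3$ of edges per node, this trace is faint. The minimax probability of error in recovering the order is $1-o(1)$, and the minimax Kendall $\tau$ risk is $\Theta(n^2)$. We give a short, self-contained proof of both claims. It rests on one observation: the preferential attachment distribution is pointwise at most $4^{mn}$ times a distribution that is invariant under relabeling. The proof covers every fixed $m\ge1$. Under a uniformly random relabeling, it bounds the probability of exact recovery by $4^{mn}/n!$ and shows that the Kendall $\tau$ error is of order $n^2$ except with exponentially small probability.**

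## I. Introduction

Social, biological, and technological networks are built up over time, but often only a final snapshot is available. One would like to know how much of the history can be read from it.

Magner, Grama, Sreedharan, and Szpankowski [1] cast this as a minimax problem, in which an adversary permutes the labels of a random graph and an estimator tries to undo the permutation. Their main result [1, Theorem 2] rules out exact and approximate recovery in the Erdős-Rényi and preferential attachment models.

In this work, we prove that theorem by comparing each model with a symmetric one. If a distribution on graphs is invariant under relabeling, no estimator beats a blind guess. If it is at most $C^n$ times such a distribution, no estimator beats a blind guess by more than a factor of $C^n$. A blind guess is exactly right with probability $1/n!$, and it is within Kendall $\tau$ distance $\delta n^2$ with probability $(O(\delta))^n$ for fixed $\delta>0$. Thus both claims follow once a constant $C$ is found. For preferential attachment, a Pólya urn gives $C=4^m$.

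We now turn to earlier proofs. The argument for exact recovery in [1] uses Fano's inequality, the equiprobability of isomorphic graphs of positive probability, and an asymptotic count of feasible relabelings. That count is taken from Łuczak, Magner, and Szpankowski [2], who obtain it by showing that almost all vertices lie in the first few levels of the directed graph. The proof for approximate recovery is omitted from [1], and later papers by its authors [3], [4] concentrate on recovering partial orders. (We have not seen the supplement to [4].)

A more elementary method is to exchange interchangeable vertices. For trees, Briend, Giraud, Lugosi, and Sulem [5] bound a weighted displacement risk by swapping two late leaves with early parents; see also [6]. This requires an equiprobability statement, as in [7], and an estimate of the chance that a swap is available. Our proof needs neither, and it uses no property of a typical graph: no count of leaves, no depth estimate, and no asymmetry or concentration result.

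The individual tools are standard. Inequality (3) below is the usual bound on guessing in terms of maximal leakage [8]. Pólya urn multigraphs on a fixed vertex set, and their exchangeability, appear in [9], [10]. Grouping attachment probabilities by target vertex is a familiar computation; see, e.g., [11]. Counting permutations by their inversion tables is classical [12], and such counts are used for minimax bounds in ranking [13]. Our contribution is to bound the growing graph by the urn graph and to derive the whole theorem from this bound.

## II. Main results

We first recall the problem, then state a general bound, and then specialize it to the two models.

### A. Formulation of the inference problem

Graphs have vertex set $[n]=\{1,\dots,n\}$, with $n\ge2$, and may have loops and multiple edges. For $\sigma\in S_n$, the graph $\sigma(g)$ is obtained from $g$ by renaming each vertex $v$ as $\sigma(v)$. Given a random graph model $\mathcal G_n$, we let $G\sim\mathcal G_n$ and write $P(g)=\mathbb P[G=g]$.

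As in [1], an *adversary* $\mathfrak A_n$ sees $G$ and chooses a permutation $\pi$, possibly at random. An *estimator* $\phi$ is a function from graphs to $S_n$. It receives $\pi(G)$ and aims to output $\pi^{-1}$. For a distortion function $d$, the minimax risk is

$$R_*(\mathcal G_n,d)=\min_\phi\max_{\mathfrak A_n}\mathbb E\big[d(\phi(\pi(G)),\pi^{-1})\big].$$

Exact recovery corresponds to $d_e(\sigma_1,\sigma_2)=I[\sigma_1\ne\sigma_2]$. Approximate recovery corresponds to the Kendall $\tau$ distance $d_a(\sigma_1,\sigma_2)$, which is the number of inversions of $\sigma_2\sigma_1^{-1}$.

The *oblivious* adversary draws $\pi$ uniformly from $S_n$, independently of $G$. A lower bound on the risk of every estimator against this adversary is a lower bound on $R_*$.

### B. General bounds on the risk

**Definition 1** (Invariant majorant)**.** *An* invariant majorant *of $\mathcal G_n$ is a real function $q$ on graphs such that $q(g)\ge P(g)$ and $q(\sigma(g))=q(g)$ for all $g$ and all $\sigma\in S_n$. Its* mass *is $\sum_g q(g)$.*

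**Theorem 1** (General bounds for exact and approximate recovery)**.** *Suppose that $\mathcal G_n$ has an invariant majorant of mass at most $C^n$, where $C\ge1$. Then, against the oblivious adversary, every estimator $\phi$ satisfies*

$$\mathbb P\big[\phi(\pi(G))=\pi^{-1}\big]\le\frac{C^n}{n!} \tag{1}$$

*and*

$$\mathbb P\Big[d_a(\phi(\pi(G)),\pi^{-1})\le\frac{n^2}{16C}-n\Big]\le2^{-n}. \tag{2}$$

### C. Applications to specific random graph models

In the Erdős-Rényi model $G(n,p)$, the $\binom n2$ possible edges are present independently, each with probability $p$.

The preferential attachment model $G_m(n)$ is built in $mn$ steps. Step 1 creates node 1 with a loop. Step $t\ge2$ creates node $t$ and joins it to one earlier node, chosen with probability proportional to degree. Thus node $j$ is chosen with probability $\deg_{t-1}(j)/(2(t-1))$. (The denominator is printed as $2t$ in [1]; we use the total degree, so that the probabilities sum to one.) Finally, for each $v\in[n]$, the block of nodes $(v-1)m+1,\dots,vm$ is merged into vertex $v$.

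**Theorem 2** (Inapproximability for both models)**.** *Let $\mathcal G_n$ be $G(n,p)$ with any $p=p(n)\in[0,1]$, and put $C=1$; or let it be $G_m(n)$ with $m\ge1$, and put $C=4^m$. Then (1) and (2) hold for every estimator against the oblivious adversary. Consequently,*

$$1-\frac{C^n}{n!}\le R_*(\mathcal G_n,d_e)\le1$$

*and*

$$(1-2^{-n})\Big(\frac{n^2}{16C}-n\Big)\le R_*(\mathcal G_n,d_a)\le\binom n2 .$$

*In particular, for $G(n,p)$ and for $G_m(n)$ with $m$ fixed,*

$$R_*(\mathcal G_n,d_e)=1-o(1),\qquad R_*(\mathcal G_n,d_a)=\Theta(n^2).$$

This contains [1, Theorem 2], which assumes $m\ge3$. For preferential attachment, the error term $4^{mn}/n!$ replaces the $O(\log\log n/\log n)$ given there. For Erdős-Rényi graphs, we obtain the error term $1/n!$ that is mentioned there without proof.

### D. Connection to information content of graph structures

The analysis in [1] is organized around the set of *feasible permutations*

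$$\Gamma(g)=\{\sigma\in S_n: P(\sigma(g))>0\},$$

whose size also enters the entropy of the unlabeled graph. The map $\sigma\mapsto\sigma(g)$ sends $\Gamma(g)$ onto the set $\mathrm{Adm}(g)$ of *admissible graphs*. Its fibers are cosets of the automorphism group, so $|\Gamma(g)|=|\mathrm{Aut}(g)|\,|\mathrm{Adm}(g)|$.

Our proof of Theorem 2 does not involve these sets. The two results about them on which [1] relies, its Theorem 1 and Proposition 1, nevertheless follow as by-products. Logarithms may be taken to base $2$ or $e$.

**Corollary 1** (Feasible permutations)**.**

*(a) If isomorphic graphs of positive probability under $\mathcal G_n$ are equiprobable, then*

$$R_*(\mathcal G_n,d_e)\ge1-\mathbb E\Big[\frac1{|\Gamma(G)|}\Big]\ge\frac{\mathbb E[\log|\Gamma(G)|]-1}{\log n!}.$$

*(b) For $G\sim G_m(n)$ with $m\ge1$,*

$$\log n!-mn\log4\le\mathbb E[\log|\Gamma(G)|]\le\log n!.$$

For fixed $m$, part (b) gives $n\log n+O(n)$, whereas the level argument of [2] has error $O(n\log\log n)$. For a close variant of the model, an $O(n)$ error can also be deduced from the results of Ismaili Alaoui, Namrata, and Wild [11].

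## III. Proofs

### A. Proof of Theorem 1

Let $q$ be the majorant. For every graph $h$ and every $\sigma\in S_n$,

$$\mathbb P[\pi(G)=h,\ \pi^{-1}=\sigma]=\frac{P(\sigma(h))}{n!}\le\frac{q(\sigma(h))}{n!}=\frac{q(h)}{n!}.$$

Suppose that each graph $h$ is assigned a set $B(h)$ of at most $b$ permutations. Summing over $\sigma\in B(h)$ and then over $h$ gives

$$\mathbb P\big[\pi^{-1}\in B(\pi(G))\big]\le\frac{C^n\,b}{n!}. \tag{3}$$

The choice $B(h)=\{\phi(h)\}$ proves (1).

For (2), put $r=n^2/(16C)-n$. We may assume $r\ge0$, since otherwise the event is empty. Take $B(h)=\{\sigma:d_a(\phi(h),\sigma)\le r\}$. Its size is the number of permutations with at most $r$ inversions.

A permutation $\rho$ is determined by the numbers $a_i=|\{j>i:\rho(j)<\rho(i)\}|$, because $\rho(i)$ is the $(a_i+1)$st smallest value not among $\rho(1),\dots,\rho(i-1)$. These $n$ nonnegative integers sum to the number of inversions. Hence

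$$|B(h)|\le\binom{\lfloor r\rfloor+n}{n}\le\frac{(r+n)^n}{n!}.$$

By (3) and $n!\ge(n/e)^n$, the probability in (2) is at most

$$\frac{C^n(r+n)^n}{(n!)^2}\le\Big(\frac{e^2}{16}\Big)^n\le2^{-n}.\qquad\square$$

### B. Proof of Theorem 2

The distribution $G(n,p)$ is invariant under relabeling, so it is its own invariant majorant, of mass 1. For preferential attachment, we overestimate every degree by giving all $n$ vertices their $m$ outgoing edges from the start.

**Lemma 1** (Urn majorant)**.** *The model $G_m(n)$ has an invariant majorant of mass at most $4^{mn}$.*

*Proof.* Put $N=mn$. For any sequence $x\in[n]^N$, let $g_x$ be the graph whose $t$th edge joins $\lceil t/m\rceil$ to $x_t$, and let $c_t(v)=|\{s<t:x_s=v\}|$. Then $G=g_X$, where $X_1=1$ and, for $t\ge2$, $X_t$ is the block containing the node chosen at step $t$.

Consider any history of the first $t-1$ steps in which $X_s=x_s$ for all $s<t$. Block $v$ has created at most $m$ edges and has been the target of $c_t(v)$ edges, so its degree is at most $m+c_t(v)$. For $t\ge2$, the total degree is $2(t-1)\ge t$. Therefore

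$$\mathbb P[X_t=v\mid X_1=x_1,\dots,X_{t-1}=x_{t-1}]\le\frac{m+c_t(v)}{t}, \tag{4}$$

and this is trivially true for $t=1$ as well. Multiplying over $t$, we get, for every $x\in[n]^N$,

$$\mathbb P[X=x]\le w(x):=\prod_{t=1}^N\frac{m+c_t(x_t)}{t}=\frac1{N!}\prod_{v=1}^n\ \prod_{j=0}^{k_v-1}(m+j), \tag{5}$$

where $k_v$ is the number of occurrences of $v$ in $x$. Thus the function

$$q(g)=\sum_{x\in[n]^N:\ g_x=g}w(x)$$

satisfies $q\ge P$.

To check invariance, view $x$ as an $n\times m$ array whose row $u$ lists the targets of vertex $u$. Given $\sigma\in S_n$, move each row $u$ to position $\sigma(u)$ and apply $\sigma$ to every entry. This is a bijection of $[n]^N$ that turns $g_x$ into $\sigma(g_x)$. It only permutes the counts $k_v$, so it preserves $w$, by the last expression in (5). Hence $q(\sigma(g))=q(g)$.

To compute the mass, note that $\sum_v(m+c_t(v))=N+t-1$, whatever $x_1,\dots,x_{t-1}$ may be. Summing the first product in (5) over $x_N$, then over $x_{N-1}$, and so on, gives

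$$\sum_gq(g)=\sum_xw(x)=\prod_{t=1}^N\frac{N+t-1}{t}=\binom{2N-1}{N}\le4^N.\qquad\square$$

Theorem 1 now yields (1) and (2) for both models, and these imply the lower bounds on $R_*$. The upper bounds hold because $d_e\le1$ and $d_a\le\binom n2$. This completes the proof of Theorem 2. $\square$

We remark that the attachment rule entered only through (4). The theorem therefore also holds for two other common definitions of the model:

- In the model of [14], a new node may choose itself. The numerator, which now counts the new half-edge, is still at most $m+c_t(v)$, and the denominator is $2t-1\ge t$.
- In the model of [2], degrees are updated only after a vertex has made all $m$ choices. For $t>m$, the denominator is $2m(\lceil t/m\rceil-1)\ge t$. For $t\le m$, we have $X_t=1$ and $m+c_t(1)\ge t$.

### C. Proof of Corollary 1

Let $\bar P(h)$ be the average of $P(\sigma(h))$ over $\sigma\in\Gamma(h)$, or $0$ if $\Gamma(h)$ is empty. Since $\Gamma(\sigma(h))=\Gamma(h)\sigma^{-1}$, both $|\Gamma|$ and $\bar P$ are invariant under relabeling. Hence

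$$\sum_h\bar P(h)=\sum_{\sigma\in S_n}\ \sum_{h:\,P(\sigma(h))>0}\frac{P(\sigma(h))}{|\Gamma(\sigma(h))|}=n!\,\mathbb E\Big[\frac1{|\Gamma(G)|}\Big]. \tag{6}$$

Under the hypothesis of (a), $\bar P(h)=P(h)$ whenever $P(h)>0$, so $\bar P$ is an invariant majorant. The first inequality is then (1), with $C^n$ equal to the mass (6). The second holds because, for $1\le y\le n!$,

$$(1-1/y)\log n!\ge(1-1/y)\log y\ge\log y-1.$$

For (b), let $q$ be the majorant of Lemma 1. Each number averaged in $\bar P(h)$ is at most $q(h)$, so (6) gives $\mathbb E[1/|\Gamma(G)|]\le4^{mn}/n!$. By Jensen's inequality,

$$\mathbb E[\log|\Gamma(G)|]\ge-\log\mathbb E[1/|\Gamma(G)|]\ge\log n!-mn\log4 .$$

The upper bound holds because $\Gamma(G)\subseteq S_n$. $\square$

## IV. Future directions

The constant $4^{-m-2}$ in our Kendall $\tau$ bound decays exponentially in $m$, and we have not tried to optimize it. It would be interesting to determine the true dependence of the risk on $m$. One may also ask which other growth models, such as duplication models, have invariant majorants of mass $e^{O(n)}$. By Theorem 1, the same two inapproximability statements hold for every such model.
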